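# Posted Prices for a Single Cloud Resource under Bounded Demand: the Optimal Ratio and the Cost of Indivisible Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selling one non-recycled resource of unit capacity through take-it-or-leave-it prices. Unit valuations lie in $[1,\gamma]$, total demand is at most $1+\beta$, and each job is indivisible and of size at most $\varepsilon$. For infinitesimal jobs, Zhang, Li and Wu found the best prices that depend on utilization alone. Their competitive ratio in social welfare is at least $1+\min\{\beta,1\}\ln\gamma$. We let the provider also record the sizes of refused jobs, while valuations stay private. For fixed $\beta>0$ and $\gamma>1$, the ratio of our deterministic prices tends, as $\varepsilon\to0$, to an explicit and strictly smaller value $\alpha^*<1+\beta$, which no online algorithm can beat. Our main result determines how fast this limit can be approached. The best deterministic ratio exceeds $\alpha^*$ by $(\kappa+o(1))\sqrt\varepsilon$ if $\beta<1$, with $\kappa$ explicit, by $\Theta(\varepsilon)$ if $\beta=1$, and by $\Theta(\varepsilon\ln(1/\varepsilon))$ if $\beta>1$. These lower bounds hold even for deterministic algorithms that see the valuations.

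## 1 Introduction

A cloud provider has finite capacity and must admit jobs before it knows which others will come. Posted prices are attractive for this task because users need not disclose what their jobs are worth. A provider can also often bound the total demand it will face, and good prices should exploit that bound.

Zhang, Li and Wu [1] formalized this problem. With unit capacity, unit valuations in $[1,\gamma]$ and total demand at most $1+\beta$, they derived the optimal pricing function for every $\beta$. Their theorem has two restrictions: the price depends only on utilization, and jobs are infinitesimal. This paper removes both.

Let $G(0)=0$, $G(1)=1$, and $G(n)=1+(n-1)(1-\gamma^{-1/(n-1)})$ for $n\ge2$. Put $k=\lceil\beta\rceil$, $\ell=1+\beta-k\in(0,1]$, and
$$\alpha^*=\ell\,G(k+1)+(1-\ell)\,G(k).\tag{1}$$
For $\beta\le1$ this is $1+\beta(1-1/\gamma)$. Let $\alpha_\varepsilon$ be the best ratio of deterministic posted prices when jobs have size at most $\varepsilon$ and the provider sees past job sizes and purchase decisions. For fixed $\beta>0$ and $\gamma>1$, we prove that as $\varepsilon\to0$,
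$$\alpha_\varepsilon-\alpha^*=\begin{cases}(\kappa+o(1))\sqrt\varepsilon,&\beta<1,\\ \Theta(\varepsilon),&\beta=1,\\ \Theta(\varepsilon\ln(1/\varepsilon)),&\beta>1.\end{cases}\tag{2}$$
Here $\kappa=s\sqrt{\beta(1-\beta)(1-1/\gamma)}$, and $s>0$ is the unique root of $s\Phi(s)=(\gamma-1)\varphi(s)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

We reach this result in three steps.

First, we price by *revenue surplus*, a quantity that refusals lower and sales raise. A linear function of the surplus already has limiting ratio $\alpha^*$. This is below the ratio of [1] for every $\beta>0$ and $\gamma>1$, and it stays bounded as $\gamma$ grows.

Second, we design pricing functions that change shape as demand arrives. They attain the three rates in (2).

Third, we prove matching lower bounds against all deterministic online algorithms. The last two steps are the main contribution.

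Sec. 2 discusses earlier work. Sec. 3 gives the basic design, and Sec. 4 proves (2). Sec. 5 compares our ratios with those of [1], and Sec. 6 concludes.

## 2 Related Work

The closest work is [1]. Its ratio is $1+\ln\gamma$ for $\beta\ge1$, which is also the optimal ratio for small-item online knapsack with unbounded demand [2]. Our result does not contradict its optimality theorem, since our prices are not functions of utilization. Later work extends utilization-based prices to supply costs [3], multiple knapsacks [4] and departures [5].

Other forms of demand information have been studied for algorithms that see the values. Im et al. [6] assume upper and lower bounds on the number of items of each value. El-Yaniv et al. [7] and Wang et al. [8] sell a divisible asset over a known number of steps, in the latter case with rate limits. In our problem valuations are hidden, jobs are indivisible, and the input may stop at any time.

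Several of our tools are borrowed. Earning a fixed share of each increase in the offline optimum goes back to the threat-based policy of [7]. Assigning each arrival to the least valuable part of that optimum is the *valuation tracking* of Ma, Simchi-Levi and Teo [9], who use random prices and learn about each valuation afterwards. The sum we call the cost of a chain appears in Ball and Queyranne [10]. Splitting welfare into revenue and user utility is standard [11]. Lemma 3.4 adapts the usual analysis of follow-the-regularized-leader [12]. The use of the heat equation in Sec. 4.1 is inspired by adversarial option hedging [13].

## 3 Pricing by Revenue Surplus: the Basic Design

### 3.1 The Resource Allocation Problem

Users $i=1,\dots,n$ arrive in an arbitrary order, and $n$ is unknown. User $i$ demands $d_i>0$ and has value $v_i$. Let $a_i\in\{0,1\}$ indicate whether it is served. The offline problem is to maximize the social welfare $\sum_i v_ia_i$ subject to $\sum_i d_ia_i\le1$. An online algorithm is $\alpha$-competitive if its expected welfare on every input is at least $1/\alpha$ times this maximum.

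**Assumption 1.** The provider knows $\gamma>1$, $\beta>0$ and $\varepsilon\in(0,1)$ such that $1\le v_i/d_i\le\gamma$ and $d_i\le\varepsilon$ for all $i$, and $\sum_i d_i\le1+\beta$.

**Definition 3.1.** A *posted-price mechanism* sets a unit price, possibly infinite, before each arrival. The price may depend on the demands and decisions of earlier users. User $i$ buys if and only if $v_i/d_i$ is at least the price and its job fits. We write $\alpha_\varepsilon$ for the infimum of the competitive ratios of deterministic mechanisms of this kind.

Throughout, $\delta=\sqrt\varepsilon$. Unnamed constants may depend on $\beta$ and $\gamma$, but not on $\varepsilon$ or the input.

### 3.2 Pricing Function Design

Our mechanism has a target ratio $\alpha\ge\alpha^*$. It records the price $w_i$ offered to user $i$ as a stand-in for that user's unit valuation. Let $W_i$ be the optimal *fractional* welfare of users $1,\dots,i$ under the recorded valuations, with $W_0=0$. Define
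$$\xi_i=\frac{W_i-W_{i-1}}{w_id_i}\in[0,1],\qquad x_i=\frac{\xi_i}{\alpha},\qquad M_i=\sum_{j\le i}w_jd_j(a_j-x_j).$$
The *surplus* $M_i$ equals the revenue so far minus $W_i/\alpha$.

The pricing function for user $i$ is specified by its inverse $B_i:[1,\gamma]\to\mathbb R$. This is a continuously differentiable function, determined by the past, with $B_i'>0$ and $B_i(1)=\gamma\varepsilon$. Let $P_i(M)=B_i^{-1}(M)$, extended by $1$ below the range of $B_i$ and by $\gamma$ above it.

> **Algorithm 1: Surplus pricing.** Start with utilization $\rho=0$ and $M_0=0$. For each user $i$:
>
> 1. If $\rho\le1-\varepsilon$, the system is *open*. Post $w_i=P_i(M_{i-1})$.
> 2. Otherwise the system is *closed*. Post $+\infty$ and record $w_i=\gamma$.
> 3. Observe $d_i$ and $a_i$. Update $\rho$, and compute $M_i$ and $B_{i+1}$.

Every job fits while the system is open. The analysis uses two further quantities:
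$$S=\alpha^*-\sum_i d_i\xi_i,\qquad Y=\sum_i d_i(a_i-x_i)-\frac{M_n}{\gamma}.$$
The *slack* $S$ measures how far the recorded input is from a worst case. The *waste* $Y$ is the capacity used beyond plan, less what the surplus can pay for at the top price.

The model worst case is the following *staircase* on $[0,1+\beta)$:
$$\nu(j+u)=\begin{cases}\gamma^{j/k},&0\le u<\ell,\quad j=0,\dots,k,\\ \gamma^{j/(k-1)},&\ell\le u<1,\quad j=0,\dots,k-1,\end{cases}$$
where $0/0=0$. It is nondecreasing, because $j/k\le j/(k-1)\le(j+1)/k$ for $j\le k-1$. Let $\mathcal C$ be its set of values, and let $m_c$ be the length of $\{\nu=c\}$.

**Claim 3.2.** *Every recorded input satisfies the following.*

*(a) $S\ge0$.*

*(b) Suppose $\beta\ge1$. Put $\theta=2$ if $\beta>1$ and $\theta=3/2$ if $\beta=1$. Let $c_i$ be the point of $\mathcal C$ nearest to $w_i$ (the smaller in a tie), let $r_i=|w_i-c_i|$, and let $n_c=\sum_{i:c_i=c}d_i$. Then*
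$$\sum_i d_ir_i^\theta+\sum_{c\in\mathcal C}|n_c-m_c|=O(S).$$

*(c) Suppose $\beta<1$ and $h>0$. Call user $i$ inner if $w_i\in[1+h,\gamma-h]$. Inner users have total demand at most $1-\beta+O_h(S)$. Those with $\sum_{j<i}d_j\ge1$ have total demand $O_h(S)$.*

The claim is proved in the appendix. The next lemma reduces our task to bounding the waste.

**Lemma 3.3.** *Algorithm 1 is $\alpha$-competitive if, on every input,*
$$Y\le1-\varepsilon-\frac{\alpha^*}{\alpha}+\frac S\alpha.\tag{3}$$

*Proof.* We first show that $M_n\ge0$. Consider a user who finds the system open. If $M_{i-1}\le\gamma\varepsilon$, the price is $1$, the user buys, and the surplus does not fall. Otherwise the surplus falls by at most $\gamma\varepsilon$. So it stays nonnegative through all such users. If user $n$ finds the system closed, then $\rho>1-\varepsilon$, and (3) gives
$$M_n/\gamma=\rho-(\alpha^*-S)/\alpha-Y\ge0.$$

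Let $U=\sum_i a_i(v_i-w_id_i)$, a sum of nonnegative terms. Every unserved user has $v_i\le w_id_i$, so the offline optimum is at most $W_n+U$. The online welfare is the revenue plus $U$, which is at least $W_n/\alpha+U$. ∎

Define $Q_i(p)=\int_1^pB_i(u)u^{-2}\,du$. For a user who finds the system open, put
$$w_i'=P_{i+1}(M_i),\qquad E_i=\int_{w_i}^{w_i'}\frac{M_i-B_{i+1}(u)}{u^2}\,du,$$
$$\Delta_i=|M_i-M_{i-1}|+\|B_i-B_{i+1}\|_\infty.$$
For other users put $E_i=0$. The *loss* of user $i$ is
$$L_i=Q_i(w_i)-Q_{i+1}(w_i)+E_i.$$

**Lemma 3.4.** *We have $Y\le Q_{n+1}(\gamma)+\sum_iL_i$. Moreover, suppose user $i$ finds the system open and $B_{i+1}'\ge b>0$ at all points of $[1,\gamma]$ within $\Delta_i/b$ of $w_i$. Then*
$$|w_i'-w_i|\le\frac{\Delta_i}{b},\qquad E_i\le\frac{\Delta_i^2}{2b\min\{w_i,w_i'\}^2}.\tag{4}$$

*Proof.* Let $\Psi_i(M)=\min_{p\in[1,\gamma]}\{M/p+Q_i(p)\}$. The derivative in $p$ is $(B_i(p)-M)/p^2$, so the minimizer is $P_i(M)$. While the system is open, it follows that
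$$\Psi_i(M_{i-1})+d_i(a_i-x_i)=M_i/w_i+Q_i(w_i)=\Psi_{i+1}(M_i)+L_i.$$
Sum this up to the last user $j$ who finds the system open. Since $\Psi_1(0)=0$ and $\Psi_{j+1}(M_j)\le M_j/\gamma+Q_{j+1}(\gamma)$, the first assertion holds for the first $j$ users. A later user has $w_i=\gamma$ and changes neither side.

Suppose $w_i'>w_i$. Then $M_{i-1}\le B_i(w_i)$ and $M_i\ge B_{i+1}(w_i')$. So $M_i-B_{i+1}(u)$ is at most $\Delta_i$ at $u=w_i$ and stays nonnegative up to $w_i'$. It decreases strictly, at rate at least $b$ within distance $\Delta_i/b$. This gives both bounds in (4). The case $w_i'<w_i$ is symmetric. ∎

### 3.3 A Linear Pricing Function

**Theorem 3.5.** *Let $\varepsilon\le1/16$, and suppose the denominator below is positive. With $B_i(p)=\gamma\varepsilon+\delta(p-1)$, Algorithm 1 achieves the ratio*
$$\alpha=\frac{\alpha^*}{1-(\gamma+1)\varepsilon-(2+\ln\gamma)\sqrt\varepsilon}.$$

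*Proof.* Here $Q_{n+1}(\gamma)\le\gamma\varepsilon+\delta\ln\gamma$ and $\Delta_i=w_id_i|a_i-x_i|$. By (4), $w_i'\ge(1-\delta)w_i$, and hence $L_i\le\delta d_i(a_i-x_i)^2$. By Claim 3.2(a), $\sum_i d_i(a_i-x_i)^2\le\sum_i d_i(a_i+x_i)\le2$. Thus $Y\le\gamma\varepsilon+(2+\ln\gamma)\delta$, and (3) holds. ∎

**Theorem 3.6.** *For every $\varepsilon$, every online algorithm has ratio at least $\alpha^*$, even if it is randomized and sees the valuations.*

*Proof.* Cut $[0,\ell)$ and $[\ell,1)$ into intervals of length at most $\varepsilon$. Repeat the cuts with period $1$ over $[0,1+\beta)$, and create one user per interval, in order. Let $w_i$ be the unit valuation of user $i$. Let $w_i^-$ be that of the user one period earlier, or $0$ if there is none.

After any arrival, the users in the latest window of length $1$ fit together. Since the input may stop there, an $\alpha$-competitive algorithm satisfies
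$$\widehat M_i:=\sum_{j\le i}d_j\Big(w_j\,\mathbb E a_j-\frac{w_j-w_j^-}{\alpha}\Big)\ge0.$$
The capacity constraint can be rewritten as
$$1\ge\frac1\alpha\sum_i d_i\Big(1-\frac{w_i^-}{w_i}\Big)+\sum_i\frac{\widehat M_i-\widehat M_{i-1}}{w_i}.\tag{5}$$
Take $w_i=\nu_i$, the value of the staircase on the $i$-th interval. The first sum is then $\alpha^*$. With $1/\nu_{n+1}=0$, the second is
$$\sum_i\widehat M_i\,(1/\nu_i-1/\nu_{i+1})\ge0.\tag{6}$$
Hence $\alpha\ge\alpha^*$. ∎

## 4 Pricing Indivisible Jobs at the Optimal Rate

**Theorem 4.1 (main theorem).** *Fix $\beta>0$ and $\gamma>1$. Under Assumption 1, Eq. (2) holds as $\varepsilon\to0$. The upper bounds are achieved by Algorithm 1. The lower bounds hold for every deterministic online algorithm, even one that sees $v_i$ before deciding on user $i$.*

Theorems 4.2–4.5 together prove this. We may restrict attention to $\alpha\in[\alpha^*,\alpha^*+1]$, and all estimates are uniform on that range. In the lower bounds we choose users adaptively. Against a deterministic algorithm, this defines a fixed input.

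### 4.1 Pricing Function for Total Demand Below Twice the Supply

Let $\beta<1$. A worst-case input needs demand $\beta$ at valuation $1$ and demand $\beta$ at valuation $\gamma$. The remaining demand $1-\beta$ can have any valuations, and this freedom causes the $\sqrt\varepsilon$ term.

Put $g=(\gamma-1)/\Phi(s)$ and
$$F(u)=\gamma u+g\big(\varphi(u)-u\Phi(-u)\big).$$
Differentiation and the definition of $s$ give
$$F'=\gamma-g\Phi(-u),\qquad F''=g\varphi=F-uF',\qquad F(-s)=0,\qquad F'(-s)=1.\tag{7}$$
So $F'$ maps $[-s,\infty)$ increasingly onto $[1,\gamma)$. Define $J$ on $[1,\gamma)$ by $J(F'(u))=F(u)$. Then $J'=F'/F''$ is bounded away from zero and tends to infinity at $\gamma$. Since $(u-F/F')'=FF''/F'^2$, for $p=F'(u)$ we get
$$\int_1^p\frac{J(y)}{y^2}\,dy=u+s-\frac{F(u)}{F'(u)}=s-\frac1{J'(p)}.$$

Fix a small $\zeta>0$. In this subsection, constants in $O(\cdot)$ may depend on $\zeta$. Define $\tilde J$ by $\tilde J(1)=0$ and $\tilde J'=\min\{J',1/\zeta\}$. Then $\tilde J'$ is positive and Lipschitz on $[1,\gamma]$, and
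$$\int_1^p\frac{\tilde J(y)}{y^2}\,dy+\frac1{\tilde J'(p)}\le s+\zeta.\tag{8}$$
Choose $h>0$ and a smooth nondecreasing function $A$ with $A(1)=0$ and $A(\gamma)\le\zeta$, such that $A'\ge1/\zeta$ within $2h$ of $1$ and of $\gamma$.

Call an inner user *timed* if, counting that user, total demand is at most $1$ and inner demand is at most $1-\beta$. Let $x=1/\alpha$ and $\sigma^2=x(1-x)$. A clock $\tau$ starts at $\tau_0=\zeta+\sigma^2(1-\beta)$ and falls by $\sigma^2d_i$ after each timed user, so $\tau\ge\zeta$ always. The pricing function is given by
$$B(p)=\gamma\varepsilon+\delta\big(\sqrt\tau\,\tilde J(p)+A(p)\big).\tag{9}$$

**Theorem 4.2.** *For $\beta<1$, we have $\alpha_\varepsilon\le\alpha^*+(\kappa+o(1))\sqrt\varepsilon$.*

*Proof.* Write $B'(p)=\delta\,b(\tau,p)$. The function $b$ is Lipschitz, bounded, and bounded away from zero. For a user who finds the system open,
$$\Delta_i=w_id_i|a_i-x_i|+O(\delta d_i).$$
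So (4) gives $|w_i'-w_i|=O(d_i/\delta)=O(\delta)$. For these users put
$$L_i^\circ=L_i-\tfrac\varepsilon2(1-2x)\ln(w_i'/w_i).$$
The subtracted terms telescope to $O(\varepsilon)$. Users who find the system closed are not inner and have zero loss. We bound $L_i^\circ$ in three cases.

*Case 1: user $i$ is timed.* Then $x_i=x$. For small $\varepsilon$, both $w_i$ and $w_i'$ lie in $(1,\gamma)$, so $B_i(w_i)=M_{i-1}$ and $B_{i+1}(w_i')=M_i$. With $b=b(\tau,w_i)$, this gives
$$\ln\frac{w_i'}{w_i}=\frac{d_i(a_i-x)}{\delta b}+O(d_i).$$
We have $(a_i-x)^2=\sigma^2+(1-2x)(a_i-x)$. So (4) and $d_i\le\delta^2$ yield
$$E_i\le\frac{\delta d_i(a_i-x)^2}{2b}+O(\varepsilon d_i)=\frac{\delta\sigma^2d_i}{2b}+\frac\varepsilon2(1-2x)\ln\frac{w_i'}{w_i}+O(\varepsilon d_i).$$
Let $\tau'=\tau-\sigma^2d_i$. Then $\sigma^2d_i/(2b)\le(\sqrt\tau-\sqrt{\tau'})/\tilde J'(w_i)$, and
$$Q_i(w_i)-Q_{i+1}(w_i)=\delta(\sqrt\tau-\sqrt{\tau'})\int_1^{w_i}\tilde J(y)y^{-2}\,dy.$$
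By (8), $L_i^\circ\le\delta(s+\zeta)(\sqrt\tau-\sqrt{\tau'})+O(\varepsilon d_i)$.

*Case 2: user $i$ is not inner.* The function $B$ does not change, and its slope near $w_i$ is at least $\delta/\zeta$. By (4), $L_i^\circ\le\gamma^2\zeta\delta d_i$.

*Case 3: user $i$ is inner but not timed.* Again $B$ does not change, and (4) gives $L_i^\circ=O(\delta d_i)$. By Claim 3.2(c), these users have total demand $O(S+\varepsilon)$.

If $\tau$ is the final clock value, (8) gives $Q_{n+1}(\gamma)\le\gamma\varepsilon+\delta(s+\zeta)\sqrt\tau+\delta\zeta$. Lemma 3.4 now yields
$$Y\le\delta\big[(s+\zeta)\sqrt{\tau_0}+3\gamma^2\zeta\big]+O(\delta S+\varepsilon).$$
Let $\sigma_*=\sqrt{\alpha^*-1}/\alpha^*$, and choose $\alpha$ by
$$1-\alpha^*/\alpha=\delta\Big[(s+\zeta)\sqrt{\zeta+\sigma_*^2(1-\beta)}+4\gamma^2\zeta\Big].$$
As $\varepsilon\to0$ we have $\sigma\to\sigma_*$, so (3) holds for small $\varepsilon$. Letting $\varepsilon\to0$ and then $\zeta\to0$ gives
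$$\limsup\,(\alpha_\varepsilon-\alpha^*)/\delta\le\alpha^*s\sigma_*\sqrt{1-\beta}=\kappa.\qquad∎$$

The same function $F$ tells an adversary which valuations to present.

**Theorem 4.3.** *For $\beta<1$, every deterministic online algorithm has ratio at least $\alpha^*+(\kappa-o(1))\sqrt\varepsilon$.*

*Proof.* Let the ratio be $\alpha$. We may assume $\alpha\le\alpha^*+(\kappa+1)\delta$. Define $x$ and $\sigma$ as above, and let $N=\lfloor(1-\beta)/\varepsilon\rfloor$. The input has three phases:

1. Users of unit valuation $1$ and total demand $1-N\varepsilon$, some of whom have total demand exactly $\beta$.
2. $N$ users of demand $\varepsilon$, whose valuations are chosen below.
3. Users of unit valuation $\gamma$ and total demand $\beta$.

After $j$ users of phase 2, let $\delta\mu_j$ be the online welfare minus $x$ times the total value so far. Let $\delta z_j$ be the utilization minus $x$ times the total demand so far. All these users fit together, so $\mu_j\ge0$. Also $z_0=\mu_0$.

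Phase 3 raises the optimum by at least $\beta(\gamma-1)$. It raises the online welfare by at most $\gamma(1-x-\delta z_N)$. Competitiveness therefore requires
$$1-\alpha^*/\alpha\ge\delta\,(z_N-\mu_N/\gamma).\tag{10}$$

Let $f(\tau,y)=\sqrt\tau F(y/\sqrt\tau)$. By (7), $f_\tau=f_{yy}/2$ and $f(\tau,-s\sqrt\tau)=0$, and $f_y\in[1,\gamma]$ for $y\ge-s\sqrt\tau$. The derivatives of $f$ of orders one to three are bounded for $\tau\in[\zeta,\zeta+1]$.

Put $\tau_j=\zeta+(N-j)\varepsilon\sigma^2$. Choose $y_0>-s\sqrt{\tau_0}$ with $f(\tau_0,y_0)=\mu_0+\zeta$, and set $y_j=y_0+z_j-z_0$. Give user $j+1$ of phase 2 the unit valuation $p_j=f_y(\tau_j,y_j)$.

Whatever decision $a$ is made, the step $e=y_{j+1}-y_j=\delta(a-x)$ satisfies
$$\mu_{j+1}-\mu_j=p_je,\qquad e^2-\varepsilon\sigma^2=\delta(1-2x)e.$$
Taylor expansion gives $p_{j+1}-p_j=f_{yy}e+O(\delta^2)$ and
$$\begin{aligned}f(\tau_{j+1},y_{j+1})-f(\tau_j,y_j)&=p_je+\tfrac12f_{yy}\,(e^2-\varepsilon\sigma^2)+O(\delta^3)\\&=\mu_{j+1}-\mu_j+\tfrac\delta2(1-2x)(p_{j+1}-p_j)+O(\delta^3).\end{aligned}$$
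Summing over at most $\delta^{-2}$ steps,
$$f(\tau_j,y_j)=\mu_j+\zeta+O(\delta)\ge\mu_j+\zeta/2$$
for small $\varepsilon$. So $y_j\ge-s\sqrt{\tau_j}$ implies $y_j\ge-s\sqrt{\tau_j}+\zeta/(2\gamma)$, and the next step cannot cross this boundary. By induction, all valuations lie in $[1,\gamma]$.

The bounds on $f_y$ give $y_0\le\mu_0+\zeta-s\sqrt{\tau_0}$ and $y_N\ge\mu_N/\gamma-s\sqrt\zeta$. Hence
$$z_N-\mu_N/\gamma=\mu_0+y_N-y_0-\mu_N/\gamma\ge s\sqrt{\tau_0}-s\sqrt\zeta-\zeta.$$
Substitute this in (10), let $\varepsilon\to0$, and then let $\zeta\to0$. ∎

### 4.2 Pricing Function for Total Demand at Least Twice the Supply

Let $\beta\ge1$, and use the notation of Claim 3.2(b). Inputs with little slack now concentrate near the finite set $\mathcal C$. We let the price move slowly near each $c\in\mathcal C$, and let it speed up as the demand $m_c$ is used up.

With $n_c$ counting only the users so far, define
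$$t_c=T+\frac{(m_c-n_c)^+}{\varepsilon},\qquad h_c=t_c^{-1/(2\theta-2)},$$
$$B(p)=\gamma\varepsilon+K\varepsilon\sum_{c\in\mathcal C}\int_1^p\frac{du}{(|u-c|+h_c)^\theta}.\tag{11}$$
The constants $K$ and $T\ge2$ will be chosen large, in that order.

**Theorem 4.4.** *We have $\alpha_\varepsilon\le\alpha^*+O(\varepsilon)$ for $\beta=1$, and $\alpha_\varepsilon\le\alpha^*+O(\varepsilon\ln(1/\varepsilon))$ for $\beta>1$.*

*Proof.* Below, $C$ denotes constants independent of $K$ and $T$, and $C_K$ denotes constants independent of $T$. Fix a user $i$. Write $c=c_i$, $r=r_i$ and $d=d_i$, and let $t,h$ be the values of $t_c,h_c$ before it arrives. Note that $h^{\theta-1}=t^{-1/2}$.

The user lowers $t_c$ by at most $d/\varepsilon\le1$. So $h_c$ rises to some $h'\le2h$ with $\varepsilon(h'-h)\le Cdh/t$. Therefore
$$0\le B_i(p)-B_{i+1}(p)\le\frac{CKdh}{t}\int_{-\infty}^p\frac{du}{(|u-c|+h)^{\theta+1}}\le CKd\,h^{\theta-1}.$$
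Integrating the middle bound over $p\le w_i$, and using $w_i-u\le r+|u-c|$, gives
$$Q_i(w_i)-Q_{i+1}(w_i)\le\frac{CKdh}{t}\big(rh^{-\theta}+h^{1-\theta}\big)=CKd\,h^{\theta-1}(r+h).$$

Suppose the user finds the system open. For $T$ large in terms of $K$, we have $\|B_i-B_{i+1}\|_\infty\le d$, so $\Delta_i\le(\gamma+1)d$. Within distance $r+h$ of $w_i$,
$$B_{i+1}'\ge b:=K\varepsilon(r+h)^{-\theta}/9.$$
Since $r+h\le\gamma$, taking $K\ge9\gamma(\gamma+1)$ ensures $\Delta_i/b\le r+h$. By (4), $E_i\le Cd(r+h)^\theta/K$. Young's inequality now gives, for every user,
$$L_i\le d\,\big(Cr^\theta/K+C_Kh^\theta\big).\tag{12}$$

By Claim 3.2(b), the first terms in (12) sum to at most $CS/K$. For the second terms, note that $h^\theta=t^{-1}$ if $\beta>1$ and $h^\theta=t^{-3/2}$ if $\beta=1$. Put $H=\ln(1/\varepsilon)$ in the first case and $H=1$ in the second.

Over users who arrive while $n_c<m_c$, comparison with an integral in $t$ gives $\sum dh^\theta=O(\varepsilon H)$. The other users have $h^\theta\le1/T$, and their total demand is at most $CS$ by Claim 3.2(b). The same claim gives, for the final counters,
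$$Q_{n+1}(\gamma)\le B_{n+1}(\gamma)\le\gamma\varepsilon+CK\varepsilon\sum_c\sqrt{t_c}\le C_K\sqrt T\,\varepsilon+CK\sqrt{\varepsilon S}.$$
The last term is at most $S/K+C_K\varepsilon$. By Lemma 3.4,
$$Y\le(C/K+C_K/T)\,S+O_{K,T}(\varepsilon H).$$
Choose $K$ and then $T$ so that the coefficient of $S$ is at most $1/(\alpha^*+1)$. Then (3) holds with $\alpha=\alpha^*+O(\varepsilon H)$. ∎

**Theorem 4.5.** *Every deterministic online algorithm has ratio at least $\alpha^*+\Omega(\varepsilon)$ for $\beta=1$, and at least $\alpha^*+\Omega(\varepsilon\ln(1/\varepsilon))$ for $\beta>1$.*

*Proof.* Let the ratio be $\alpha$.

*Case 1: $\beta=1$.* Since $\alpha^*<2$, we may assume $\alpha\le2$. Then $y=1-1/\alpha$ lies in $[1-1/\alpha^*,1/2]$. Consecutive multiples of $y$ cannot skip $[1/2,1)$ modulo $1$. So for some integer $N\in[1/\varepsilon,1/\varepsilon+O(1)]$, the fractional part of $Ny$ is at least $1/2$.

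Present $N$ users of demand $1/N$ and unit valuation $1$. The algorithm must sell them at least $1/\alpha$. Then present $N$ users of demand $1/N$ and unit valuation $\gamma$. It can sell them at most $\lfloor Ny\rfloor/N\le y-1/(2N)$. Thus
$$\gamma/\alpha\le1+(\gamma-1)\big(y-1/(2N)\big),$$
which rearranges to $1-\alpha^*/\alpha\ge(1-1/\gamma)/(2N)$.

*Case 2: $\beta>1$.* We perturb one step of the staircase. On $I=[1,1+\ell)$ it has value $c=\gamma^{1/k}$. One period earlier its value is $1$, and one period later it is $c^2$. Let $c'>c$ be its value immediately after $I$, and put
$$\eta=\min\{1/c-1/c',\,1/(4\gamma)\}.$$

Use the input of Theorem 3.6, with $[0,\ell)$ cut into $N=\lceil\ell/\varepsilon\rceil$ pieces of length $e=\ell/N$. Change only the valuations in $I$, as follows. Before a user in $I$ arrives, let $t\in\{N,\dots,1\}$ be the number of users left in $I$. Let $e\mu\ge0$ be the current value of $\widehat M$, and let $R=\sqrt{t^2+\mu^2}$. Give this user the unit valuation $w\in[c,c']$ defined by
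$$1/w=1/c-\eta\mu/R.$$
The decision $a$ changes $\mu$ by $D=wa-(w-1)/\alpha$. As $a\in\{0,1\}$, the quantity $|D|$ lies between two positive constants. This is where indivisibility enters.

Each changed valuation lowers the first sum in (5) by
$$e\Big(\frac1w+\frac w{c^2}-\frac2c\Big)=ew\Big(\frac1w-\frac1c\Big)^2\le\frac{e\gamma\eta^2\mu^2}{R^2}\le\frac{e\eta\mu^2}{4R^2}.$$
The second sum in (5) equals the expression in (6) minus $e\eta\sum_I\mu D/R$. The expression in (6) is at least $e\eta\mu_{\rm end}$, where $\mu_{\rm end}$ is the value of $\mu$ at the end of $I$. Hence
$$1-\frac{\alpha^*}{\alpha}\ge e\eta\Big[\mu_{\rm end}-\sum_I\Big(\frac{\mu D}{R}+\frac{\mu^2}{4R^2}\Big)\Big].\tag{13}$$

Let $R'=\sqrt{(t-1)^2+(\mu+D)^2}$ and
$$\Gamma=R'-R-\frac{\mu D-t}{R}=R'-\frac{t(t-1)+\mu(\mu+D)}{R}.$$
By Cauchy–Schwarz, $\Gamma\ge0$. By Lagrange's identity, $2R'\Gamma\ge(tD+\mu)^2/R^2$.

The first value of $R$ is at least $N$, so telescoping gives $\sum_I(R'-R+1)\le\mu_{\rm end}$. Also $1-t/R\ge\mu^2/(2R^2)$. The bracket in (13) is therefore at least
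$$\sum_I\Big(\Gamma+\frac{\mu^2}{4R^2}\Big).$$
If $\mu\ge t|D|/2$, then $\mu^2/R^2=\Omega(1)$. Otherwise $R,R'=O(t)$ and $|tD+\mu|\ge t|D|/2$, so $\Gamma=\Omega(1/t)$. Every term is thus $\Omega(1/t)$, and (13) gives $1-\alpha^*/\alpha=\Omega(e\ln N)=\Omega(\varepsilon\ln(1/\varepsilon))$. ∎

## 5 Comparison with Utilization-Based Pricing

The optimal ratio $\bar\alpha$ of [1] is as follows, for a threshold $\beta_0\in(0,1)$ that depends on $\gamma$.

- For $\beta\ge1$, $\bar\alpha=1+\ln\gamma$.
- For $\beta_0<\beta<1$, $\bar\alpha=(1+\ln\gamma)/(\beta-\ln\beta)$, and $\bar\alpha\beta>1$.
- For $0<\beta\le\beta_0$, $\bar\alpha$ solves $\bar\alpha\ln\big(1+(1-1/\bar\alpha)/\beta\big)=\ln\gamma$.

In the second case, $-\ln\beta\le1/\beta-1$ gives $\beta\ln\gamma\le\bar\alpha-\bar\alpha\beta(1-\beta)-\beta\le\bar\alpha-1$. In the third, $\ln(1+y)\le y$ gives the same bound. Since $j(1-\gamma^{-1/j})<\min\{j,\ln\gamma\}$ for $j\ge1$, we obtain
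$$\alpha^*<1+\min\{\beta,1\}\ln\gamma\le\bar\alpha,\qquad\alpha^*<1+\beta.$$
So the improvement is always strict, and for fixed $\beta$ the factor $\bar\alpha/\alpha^*$ is unbounded in $\gamma$. The table evaluates the formulas at $\gamma=10$.

| $\beta$ | Ratio of [1], infinitesimal jobs | Theorem 3.5, $\varepsilon=10^{-4}$ (rounded up) | Limit $\alpha^*$ |
|---|---|---|---|
| 0.2 | 1.90 | 1.24 | 1.18 |
| 0.5 | 2.77 | 1.52 | 1.45 |
| 1 | 3.30 | 1.99 | 1.90 |
| 2 | 3.30 | 2.48 | 2.37 |

## 6 Concluding Remarks

For a single resource with bounded total demand, deterministic prices that react to refusals match all online algorithms in the limit of small jobs. They also approach that limit at the best rate possible for deterministic algorithms. We found the leading constant of this rate for $\beta<1$, and only its order for $\beta\ge1$. We leave open the remaining constants, the rate for randomized mechanisms, and the extension to multiple or recycled resources.

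## Appendix: Proof of Claim 3.2

*Chains.* Maintain a step function $q$ on $[0,1)$, initially zero. For user $i$, choose a finite union of intervals $A_i$ of length $d_i$ on which $q$ is lowest. Replace $q$ by $\max\{q,w_i\}$ on $A_i$.

Each discarded value $\min\{q(u),w_i\}$ is at most every retained value, and $q$ only increases. So $q$ always holds the most valuable unit of recorded demand, padded with zeros. Hence $W_i=\int q$ after step $i$, and
$$d_i\xi_i=\int_{A_i}(1-q/w_i)^+,$$
with $q$ taken before that step.

The *chain* at $u$ is the sequence $y_1,\dots,y_N$ of those $w_i$ for which $u\in A_i$. Its length is $N=N(u)$, and its *cost* is
$$\sum_{j=1}^N\Big(1-\frac{\max_{l<j}y_l}{y_j}\Big)^+,$$
where an empty maximum is $0$. Then $\int N=\sum_i d_i$ and $\int\mathrm{cost}=\sum_i d_i\xi_i$.

Only strict running maxima contribute to the cost. The function $1-e^{-t}$ is increasing and strictly concave, so applying it to their logarithmic ratios gives $\mathrm{cost}\le G(N)$. For $N\ge2$, equality holds only at $y_j=y_j^*:=\gamma^{(j-1)/(N-1)}$.

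Near $y^*$ the chain is increasing. Put $t_j=\ln(y_{j+1}/y_j)$ and $t^*=\ln\gamma/(N-1)$. Taylor's theorem gives
$$G(N)-\mathrm{cost}\ge\frac1\gamma\Big[\ln y_1+\ln\frac\gamma{y_N}+\frac12\sum_j(t_j-t^*)^2\Big].$$
Away from $y^*$, compactness bounds the left side below by a positive constant. For each fixed $N\ge2$ we therefore have, on all of $[1,\gamma]^N$,
$$G(N)-\mathrm{cost}=\Omega\Big(\sum_j|y_j-y_j^*|^2\Big).\tag{14}$$
For $N=2$, the first two terms in the bracket give (14) with exponent $1$, and hence also with exponent $3/2$.

*Part (a).* On the nonnegative integers, $G$ is bounded and has positive, strictly decreasing increments. Let $\mathcal N=\{k,k+1\}$ if $\ell<1$, and $\mathcal N=\{k+1\}$ if $\ell=1$. There is an affine function $\Lambda$ of slope $\lambda>0$ that is at least $G$ on these integers, with equality exactly on $\mathcal N$. It satisfies $\Lambda(1+\beta)=\alpha^*$. Thus
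$$S=\int\big(\Lambda(N)-\mathrm{cost}\big)+\lambda\Big(1+\beta-\sum_i d_i\Big).\tag{15}$$
The integrand and the last term are nonnegative, which proves (a).

*Good and bad chains.* For $N\notin\mathcal N$, we have $\Lambda(N)-G(N)=\Omega(N+1)$ uniformly in $N$. Given $h>0$, call a chain *bad* if $N\notin\mathcal N$, or if $N\ge2$ and $|y_j-y_j^*|\ge h$ for some $j$. Otherwise call it *good*. By (14) and (15),
$$\int_{\rm bad}(N+1)=O_h(S).$$
Let $g_N$ be the measure of the good chains of length $N$. Using also the last term of (15),
$$g_k+g_{k+1}=1+O_h(S),\qquad kg_k+(k+1)g_{k+1}=k+\ell+O_h(S).$$
It follows that
$$g_{k+1}=\ell+O_h(S),\qquad g_k=1-\ell+O_h(S).\tag{16}$$

*Part (b).* Here every $N\in\mathcal N$ is at least $2$, and the corresponding $y_j^*$ belong to $\mathcal C$. For $\beta=1$ we have $\mathcal N=\{2\}$. By (14) and (15), chains with $N\in\mathcal N$ contribute $O(S)$ to $\sum_i d_ir_i^\theta$. The other chains contribute at most $\gamma^2\int_{N\notin\mathcal N}N=O(S)$.

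Take $h$ to be half the smallest gap in $\mathcal C$. In a good chain, the point of $\mathcal C$ nearest to $y_j$ is then $y_j^*$. The staircase consists of the geometric chains of lengths $k+1$ and $k$, with measures $\ell$ and $1-\ell$. So (16) and the bound on bad chains give $|n_c-m_c|=O(S)$.

*Part (c).* Here $k=1$ and $\ell=\beta$. A good chain of length $2$ has no inner entry. So the inner demand is at most $g_1+O_h(S)=1-\beta+O_h(S)$. Once the total demand reaches $1$, every chain is nonempty. Later inner users can therefore appear only in bad chains, and their total demand is $O_h(S)$. ∎
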